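\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Exact null controllability of retarded systems with a dominant controllable delay: a short proof, and a counterexample without dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barkhayev, Rabah and Sklyar stated that spectral controllability is equivalent to exact null controllability for single-input retarded systems with a delay term $A_1z(t-1)$, a controllable pair $(A_1,b)$, and square integrable kernels supported in $[-h,0]$, $h<1$. We show that the statement is false in this generality. We give a short proof of it, with an explicit control, when the distributed part of the characteristic matrix is $o(|\lambda|+|\e^{-\lambda}|)$. This condition holds if the kernel acting on $\dot z$ has bounded variation or is H\"older continuous with an exponent above $h$. Counterexamples exist for every exponent below $h$.
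\end{abstract}

\section{Introduction}\label{sec:intro}

A linear system that can be brought to rest in finite time can be stabilized with any prescribed rate of decay. In finite dimensions the converse is true as well, and both properties are decided by a rank test. In infinite dimensions the converse may fail \cite{RSB17}, and one asks for which classes of systems it survives.

We study this question for the retarded system
\begin{equation}\label{eq:sys}
\dot z(t)=A_1z(t-1)+\int_{-1}^0\bigl[A_2(\theta)\dot z(t+\theta)+A_3(\theta)z(t+\theta)\bigr]\dd\theta+bu(t),\qquad t\ge0,
\end{equation}
where $z(t)\in\mathbb R^n$ and $u(t)\in\mathbb R$. Throughout, the coefficients are real and satisfy
\begin{gather}
A_2,A_3\in L^2(-1,0;\mathbb R^{n\times n}),\qquad \operatorname{supp}A_2,\ \operatorname{supp}A_3\subset[-h,0],\qquad 0<h<1,\label{eq:supp}\\
\rank(\mu I-A_1;\ b)=n\quad\text{for all }\mu\in\mathbb C.\label{eq:rank}
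\end{gather}
The characteristic matrix is
\[
\Delta(\lambda)=\lambda I-\e^{-\lambda}A_1-R(\lambda),\qquad
R(\lambda)=\int_{-1}^0\e^{\lambda\theta}\bigl[\lambda A_2(\theta)+A_3(\theta)\bigr]\dd\theta,
\]
and the system is called \emph{spectrally controllable} if
\begin{equation}\label{eq:spec}
\rank(\Delta(\lambda);\ b)=n\quad\text{for all }\lambda\in\mathbb C.
\end{equation}

Condition \eqref{eq:spec} is easily seen to be necessary for exact null controllability. For systems with one point delay its sufficiency was proved by Jacobs and Langenhop \cite{JL76} when $n=2$, and by Colonius \cite{Col84} for all $n$. Olbrot and Pandolfi \cite{OP88} constructed null controls algebraically for a class of retarded systems. Rabah, Sklyar and Barkhayev \cite{RSB17} showed that for retarded systems \eqref{eq:spec} characterizes complete stabilizability. They conjectured that complete stabilizability and exact null controllability are equivalent, for neutral systems too. The main theorem of Barkhayev, Rabah and Sklyar \cite[Theorem~2]{BRS19} states that, under \eqref{eq:supp} and \eqref{eq:rank}, exact null controllability is equivalent to \eqref{eq:spec}. Their argument uses a feedback normal form, asymptotics of the eigenvalues, completeness of the eigenvectors, and biorthogonal families for a moment problem. Recently Olive \cite{Oli26} showed that, for abstract systems, the spectral test suffices once null controllability is known up to finite-dimensional spaces. For \eqref{eq:sys} it is this hypothesis that carries the difficulty.

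\emph{The theorem of \cite{BRS19} is false as printed}, so it cannot be proved without a further assumption. Ours is
\begin{equation}\label{eq:dom}
\|R(\lambda)\|=o(w(\lambda))\quad\text{as }|\lambda|\to\infty,\qquad\text{where } w(\lambda)=|\lambda|+|\e^{-\lambda}|.
\end{equation}
It says that the distributed terms are dominated by $\dot z(t)$ and $z(t-1)$. An estimate of this kind is used tacitly in \cite{BRS19} (see Remark~\ref{rem:gap}). We prove the following.
\begin{itemize}
\item Under \eqref{eq:supp}, \eqref{eq:rank} and \eqref{eq:dom}, exact null controllability is equivalent to \eqref{eq:spec}, and any time $T>n+3$ suffices (Theorem~\ref{thm:main}).
\item Condition \eqref{eq:dom} places no further restriction on $A_3$. It holds if $A_2$ has bounded variation or is H\"older continuous with an exponent $\sigma>h$ (Proposition~\ref{prop:dom}).
\item For every $\sigma<h$ there is a system satisfying \eqref{eq:supp}, \eqref{eq:rank} and \eqref{eq:spec}, with $A_2$ H\"older continuous of exponent $\sigma$, that is not exactly null controllable at any time (Theorem~\ref{thm:counter}). This also disproves the conjecture of \cite{RSB17}.
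\end{itemize}

The proof of Theorem~\ref{thm:main} rests on Cramer's rule, Cauchy's theorem and Laplace inversion. One contour integral expresses the free motion, for large times, through a single scalar function. Cutting this function off gives the control. None of the four ingredients of \cite{BRS19} listed above is needed, and multiple eigenvalues require no separate treatment.

Several of the devices are borrowed. Parametrizing trajectories by a free function and cutting it off is standard in the behavioral and flatness approaches to delay systems \cite{RW97,FM98,GVZ01}. Integration over a contour that separates two spectra is familiar from Sylvester's equation \cite{Ros56}, and logarithmic contours are familiar from differentiable semigroups \cite[Sect.~2.4]{Paz83}. The bordered matrix in Sect.~\ref{sec:main} is Rosenbrock's system matrix \cite{Ros70}. The counterexample exploits a known obstruction for convolution equations: functions without common zeros may have zeros too close together for a B\'ezout identity to hold \cite{Hor67,GVZ01}.

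Section~\ref{sec:pre} contains the definitions and a test for \eqref{eq:dom}. In Sect.~\ref{sec:sep} we describe the parametrization and choose the contour. The criterion is proved in Sect.~\ref{sec:main}, and the counterexample is given in Sect.~\ref{sec:counter}.

\section{Preliminaries}\label{sec:pre}

The letter $C$ denotes constants independent of $\lambda$. Note that $w(\lambda)\ge|\lambda|+\e^{-|\lambda|}\ge1$.

Let $M_2=\mathbb R^n\times L^2(-1,0;\mathbb R^n)$ and $z_t(\theta)=z(t+\theta)$. The operator
\[
L\psi=A_1\psi(-1)+\int_{-1}^0\bigl[A_2(\theta)\psi'(\theta)+A_3(\theta)\psi(\theta)\bigr]\dd\theta
\]
is bounded on $W^{1,2}(-1,0;\mathbb R^n)$. Hence \cite{Del80,BHS83} the operator
\[
\mathcal A(\psi(0),\psi)=(L\psi,\psi'),\qquad \mathcal D(\mathcal A)=\{(\psi(0),\psi):\psi\in W^{1,2}\},
\]
generates a $C_0$-semigroup on $M_2$. As in \cite{BRS19}, the solution of \eqref{eq:sys} with initial state $x_0=(y,z_0)\in M_2$ is given by the mild solution $x(t)=(z(t),z_t)$ of $\dot x=\mathcal Ax+(bu,0)$, $x(0)=x_0$. In particular, $z$ is continuous on $[0,\infty)$.

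\begin{definition}
A state $x_0$ is \emph{null controllable at time $T$} if some $u\in L^2(0,T)$ makes $z$ vanish on $[T-1,T]$. The system is \emph{exactly null controllable at time $T$} if this is so for all $x_0\in M_2$. It is \emph{exactly null controllable} if such a $T$ exists.
\end{definition}

\begin{definition}
The system is \emph{completely stabilizable} if for each $\omega>0$ there is a feedback $u(t)=F_{-1}\dot z(t-1)+Fz_t$, with $F$ bounded on $W^{1,2}$, for which the closed-loop semigroup has norm $O(\e^{-\omega t})$.
\end{definition}

Let $u$ have compact support, and denote Laplace transforms by a hat. For large $\Re\lambda$ we have $(\lambda-\mathcal A)\hat x=(y+b\hat u,z_0)$. By the second component of this equation, $\hat x=(\hat z,\ \e^{\lambda\theta}\hat z+\psi_\lambda(\theta))$, where $\psi_\lambda(\theta)=\int_\theta^0\e^{\lambda(\theta-s)}z_0(s)\dd s$. The first component then reads
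\begin{equation}\label{eq:lap}
\Delta(\lambda)\hat z(\lambda)=f(\lambda)+b\hat u(\lambda),\qquad f(\lambda)=y+L\psi_\lambda .
\end{equation}
The function $f$ is entire. Since $\|\psi_\lambda\|_{L^2}\le w(\lambda)\|z_0\|_{L^2}$ and $\psi_\lambda'=\lambda\psi_\lambda-z_0$,
\begin{equation}\label{eq:f}
|f(\lambda)|\le Cw(\lambda)^2,\qquad\lambda\in\mathbb C.
\end{equation}

\begin{remark}\label{rem:entire}
Suppose that $u$ steers $x_0$ to zero at time $T$, and put $u=0$ afterwards. Then $z(t)=0$ for $t\ge T$. So $\hat z$ and $\hat u$ are entire, $|\hat z(\lambda)|\le C\e^{T|\lambda|}$, and \eqref{eq:lap} holds for all $\lambda\in\mathbb C$.
\end{remark}

The next statement describes the scope of \eqref{eq:dom}.

\begin{proposition}\label{prop:dom}
Assume \eqref{eq:supp} and extend $A_2$ by zero to $\mathbb R$. Then \eqref{eq:dom} holds provided that
\[
m(s):=\int_{\mathbb R}\|A_2(\theta+s)-A_2(\theta)\|\dd\theta=o(s^h)\quad\text{as }s\downarrow0 .
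\]
In particular, it holds if $A_2$ has bounded variation, or is H\"older continuous on $[-h,0]$ with an exponent $\sigma\in(h,1]$.
\end{proposition}

\begin{proof}
On $[-h,0]$ we have $|\e^{\lambda\theta}|\le w^h$, so $A_3$ contributes $O(w^h)$ to $R$. For $s=1/|\lambda|$,
\[
(\e^{-\lambda s}-1)\int\e^{\lambda\theta}A_2(\theta)\dd\theta=\int_{-h-s}^0\e^{\lambda\theta}\bigl[A_2(\theta+s)-A_2(\theta)\bigr]\dd\theta=O\bigl(w^hm(s)\bigr).
\]
The factor $\e^{-\lambda s}-1$ is bounded away from zero because $|\lambda s|=1$. So $A_2$ contributes $o(|\lambda|^{1-h}w^h)=o(w)$. In the two special cases $m(s)=O(s)$ and $m(s)=O(s^\sigma)$, respectively.
\end{proof}

Kernels of bounded variation already cover every equation $\dot z(t)=A_1z(t-1)+\int_{[-h,0]}\mathrm d\mu(\theta)\,z(t+\theta)+bu(t)$ with a finite matrix measure $\mu$. This includes arbitrary point delays in $[0,h]$.

\section{Parametrization of solutions and separation of zeros}\label{sec:sep}

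Put
\[
D(\lambda)=\det\Delta(\lambda),\qquad N(\lambda)=\adj\Delta(\lambda)\,b,\qquad\text{so that}\quad\Delta N=bD .
\]
Equation \eqref{eq:sys} can be written as $\Delta(\partial)z=bu$. Here $P(\partial)$ denotes the convolution operator with symbol $P$, for which $P(\partial)\e^{\lambda t}=P(\lambda)\e^{\lambda t}$. Each entry of $\Delta(\partial)$ uses at most one derivative and looks back at most one unit of time. Hence $D(\partial)$ maps $C^n$ to $C^0$, and $N(\partial)$ maps $C^n$ to $C^1$. Moreover, $N(\partial)v(t)$ depends only on the restriction of $v$ to $[t-n+1,t]$, continuously in the $C^{n-1}$ norm.

Let $v\in C^n(\mathbb R)$ be real and vanish on $(-\infty,0]$. The identity $\Delta N=bD$ shows that
\begin{equation}\label{eq:par}
N(\partial)v\ \text{ solves \eqref{eq:sys} with the zero initial state and the control }\ u=D(\partial)v .
\end{equation}
Our aim is to represent the free motion in this form for large $t$. To this end we separate the zeros of $D$ from those of a linear combination of the components of $N$.

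\begin{lemma}\label{lem:sep}
Assume \eqref{eq:rank}, \eqref{eq:spec} and \eqref{eq:dom}. There are a real row vector $c$ and an open set $\Omega\subset\mathbb C$ such that, with $q=cN$,
\begin{align}
&\Delta(\lambda)\text{ is invertible and }\|\Delta(\lambda)^{-1}\|\le C/w(\lambda)&&\text{for }\lambda\notin\Omega,\label{eq:out}\\
&w(\lambda)\le C|\e^{-\lambda}|\quad\text{and}\quad w(\lambda)^{n-1}\le C|q(\lambda)|&&\text{for }\lambda\in\overline\Omega.\label{eq:in}
\end{align}
The set $\Omega$ is the union of a region
\[
\Omega_0=\{\lambda:\ |\e^{-\lambda}|>\rho+\varepsilon|\Im\lambda|\},\qquad\rho>1,\quad0<\varepsilon<1,
\]
and finitely many discs, all with pairwise disjoint closures.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$ with $\varepsilon\|A_1\|\le\frac12$, and let $K=1+1/\varepsilon$. Whatever $\rho>1$ is, on $\overline{\Omega}_0$ we have
\begin{equation}\label{eq:K}
\log\rho\le|\lambda|\le|\Re\lambda|+|\Im\lambda|\le K|\e^{-\lambda}| .
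\end{equation}

By \eqref{eq:rank} the vectors $b,A_1b,\dots,A_1^{n-1}b$ form a basis. Let $c_0$ be the row with $c_0A_1^jb=0$ for $j<n-1$ and $c_0A_1^{n-1}b=1$. By the Cayley--Hamilton theorem, $\adj(sI-A_1)$ equals $A_1^{n-1}$ plus a combination of lower powers of $A_1$. Thus $c_0\adj(sI-A_1)b=1$ for all $s\in\mathbb C$. By compactness there is $\delta>0$ such that
\[
|c\adj(sI-A_1-E)\,b|\ge\tfrac12\qquad\text{if }|s|\le K,\ \|E\|\le\delta,\ |c-c_0|\le\delta .
\]
Now $\e^\lambda\Delta(\lambda)=sI-A_1-E$ with $s=\lambda\e^\lambda$ and $E=\e^\lambda R(\lambda)$. By \eqref{eq:K} and \eqref{eq:dom}, we have $|s|\le K$ and $\|E\|\le\delta$ on $\overline\Omega_0$ once $\rho$ is large. Then
\begin{equation}\label{eq:q}
|cN(\lambda)|\ge\tfrac12|\e^{-\lambda}|^{n-1}\qquad\text{for }\lambda\in\overline\Omega_0,\ |c-c_0|\le\delta .
\end{equation}
The zeros of $D$ form a countable set, since $\Delta(\lambda)/\lambda\to I$ as $\lambda\to+\infty$. The curves $\partial\Omega_0$ for different $\rho$ are disjoint. So we can fix a large $\rho$ for which $D\ne0$ on $\partial\Omega_0$.

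Outside $\Omega_0$ we have $|\e^{-\lambda}|\le\rho+\varepsilon|\lambda|$. Hence $w\le\rho+2|\lambda|$ and $\|\Delta(\lambda)-\lambda I\|\le\frac12|\lambda|+o(|\lambda|)$ there. This gives the estimate in \eqref{eq:out} for large $|\lambda|$, and shows that $D$ has only finitely many zeros $\lambda_j$ outside $\Omega_0$.

By Cramer's rule the $n\times n$ minors of $(\Delta;\ b)$ are, up to sign, $D$ and the components of $N$. So \eqref{eq:spec} gives $N(\lambda_j)\ne0$, and each equation $cN(\lambda_j)=0$ defines a proper subspace of real rows. Choose $c$ outside these subspaces with $|c-c_0|\le\delta$. Add to $\Omega_0$ a small disc about each $\lambda_j$ on whose closure $q\ne0$. Then \eqref{eq:out} and \eqref{eq:in} follow from \eqref{eq:K}, \eqref{eq:q} and the estimate for large $|\lambda|$, with continuity covering the remaining compact sets.
\end{proof}

\section{The main result}\label{sec:main}

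\begin{theorem}\label{thm:main}
Let the system \eqref{eq:sys} satisfy \eqref{eq:supp}, \eqref{eq:rank} and \eqref{eq:dom}. Every state in $M_2$ is null controllable if and only if \eqref{eq:spec} holds. In that case the system is exactly null controllable at every time $T>n+3$, by continuous controls.
\end{theorem}

\begin{proof}
Suppose that every state is null controllable, and let a row $\xi$ satisfy $\xi\Delta(\lambda)=0$ and $\xi b=0$. For $x_0=(y,0)$ we have $f=y$, so Remark~\ref{rem:entire} gives $\xi y=0$. As $y\in\mathbb R^n$ is arbitrary, $\xi=0$. This proves \eqref{eq:spec}.

Conversely, assume \eqref{eq:spec} and take $c$, $q$ and $\Omega$ from Lemma~\ref{lem:sep}. Let $\Gamma$ be the positively oriented boundary of $\Omega$. It consists of the curve $\lambda=-\log(\rho+\varepsilon|\omega|)+i\omega$, $\omega\in\mathbb R$, and finitely many circles. Put
\[
J[F](t)=\frac1{2\pi i}\int_\Gamma\e^{\lambda t}F(\lambda)\dd\lambda .
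\]
By \eqref{eq:in}, $|\e^{\lambda t}|\le C^tw^{-t}$ on $\overline\Omega$ for $t\ge0$. So if $F=O(w^2)$ on $\Gamma$, the integral converges absolutely and locally uniformly for $t>3$. Furthermore,
\begin{equation}\label{eq:zero}
J[F](t)=0\ \text{ for }t>3,\quad\text{if $F$ is holomorphic near $\overline\Omega$ and $O(w^2)$ on $\overline\Omega$.}
\end{equation}
This is Cauchy's theorem: the cross-section of $\Omega_0$ at $\Re\lambda=-r$ has length $O(\e^r)$, and the integrand is $O(\e^{(2-t)r})$ on it.

\medskip
\emph{Step 1. The free motion.} Let $z$ be the solution with initial state $x_0\in M_2$ and $u=0$. By \eqref{eq:lap}, \eqref{eq:f} and \eqref{eq:out}, $\hat z=\Delta^{-1}f$ continues holomorphically to a neighborhood of $\mathbb C\setminus\Omega$, and on $\mathbb C\setminus\Omega$ it is $O(w)=O(1+|\lambda|)$. We claim that
\begin{equation}\label{eq:inv}
z(t)=J[\hat z](t),\qquad t>3 .
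\end{equation}
Fix $a\in\Omega$. The function $g(t)=\frac12\int_0^t(t-s)^2\e^{a(t-s)}z(s)\dd s$ has the transform $\hat g=(\lambda-a)^{-3}\hat z$, which is holomorphic and $O(|\lambda|^{-2})$ outside $\Omega$. In the inversion formula for $g(t)$, $t>0$, we may move the vertical line to $\Gamma$, because the horizontal segments at height $\pm\omega$ contribute $O(\omega^{-2})$. Thus $g=J[\hat g]$. Applying $(\mathrm d/\mathrm dt-a)^3$ gives \eqref{eq:inv}.

\medskip
\emph{Step 2. The scalar function.} Define
\begin{equation}\label{eq:eta}
\eta=J[Y],\qquad Y=\frac{c\hat z}{q}.
\end{equation}
Since $Y=O(w^{2-n})$ on $\Gamma$, this integral converges in $C^n$ on compact subintervals of $(3,\infty)$. Hence $\eta\in C^n(3,\infty)$, and $N(\partial)\eta=J[NY]$ for $t>n+2$.

From $\Delta\hat z=f$, $\Delta N=bD$ and $cN=q$ we obtain, on $\Gamma$,
\[
S\begin{pmatrix}\hat z-NY\\-DY\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix},
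\qquad\text{where}\quad S=\begin{pmatrix}\Delta&-b\\c&0\end{pmatrix},\quad\det S=c\adj\Delta\,b=q .
\]
By \eqref{eq:dom}, $\Delta=O(w)$ on $\mathbb C$, so the cofactors of the entries in the first $n$ rows of $S$ are $O(w^{n-1})$. By \eqref{eq:in} and \eqref{eq:f}, the vector $S^{-1}\binom f0$ is therefore holomorphic near $\overline\Omega$ and $O(w^2)$ on $\overline\Omega$. Now \eqref{eq:zero} gives $J[\hat z-NY]=0$ for $t>3$. With \eqref{eq:inv} this yields
\begin{equation}\label{eq:rep}
z(t)=N(\partial)\eta(t),\qquad t>n+2 .
\end{equation}
Since $z$ and $N(\partial)$ are real, we may replace $\eta$ by its real part.

\medskip
\emph{Step 3. The control.} Let $T>n+3$. Take a smooth real function $\chi$ equal to $0$ near $(-\infty,3]$ and to $1$ near $[T-n,\infty)$. Then $\chi\eta$, extended by zero, belongs to $C^n(\mathbb R)$, and
\[
u=-D(\partial)(\chi\eta)
\]
is continuous. By \eqref{eq:par} and linearity, the solution with initial state $x_0$ and control $u$ is $z-N(\partial)(\chi\eta)$. If $t\ge T-1$, then $\chi=1$ on $[t-n+1,t]$, so this solution vanishes at $t$ by \eqref{eq:rep}.
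\end{proof}

By \cite[Theorem~6]{RSB17} (Theorem~3.5 in the arXiv version), the system \eqref{eq:sys} with square integrable kernels is completely stabilizable if and only if \eqref{eq:spec} holds. We use this fact only for the two corollaries.

\begin{corollary}
Under \eqref{eq:supp}, \eqref{eq:rank} and \eqref{eq:dom}, complete stabilizability and exact null controllability of \eqref{eq:sys} are equivalent.
\end{corollary}

\begin{remark}
We do not claim that $n+3$ is optimal. It cannot be replaced by a number smaller than $n$: in the chain $\dot z_j(t)=z_{j+1}(t-1)$, $j<n$, $\dot z_n=u$, the control does not affect $z_1$ before time $n-1$.
\end{remark}

\section{A counterexample}\label{sec:counter}

We now show that \eqref{eq:dom} cannot be omitted. For a real function $\phi$ supported in $[-h,0]$, consider
\begin{equation}\label{eq:ex}
\dot z_1(t)=z_2(t-1)+\int_{-h}^0\phi(\theta)\bigl[\dot z_1(t+\theta)-\dot z_2(t+\theta)\bigr]\dd\theta,\qquad\dot z_2(t)=u(t).
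\end{equation}
This is \eqref{eq:sys} with
\[
A_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad A_2=\begin{pmatrix}\phi&-\phi\\0&0\end{pmatrix},\qquad A_3=0,\qquad b=\begin{pmatrix}0\\1\end{pmatrix},
\]
so \eqref{eq:supp} and \eqref{eq:rank} hold whenever $\phi\in L^2$.

\begin{theorem}\label{thm:counter}
Let $0<\sigma<h<1$. There is a real function $\phi$, supported in $[-h,0]$ and H\"older continuous on $\mathbb R$ with exponent $\sigma$, for which \eqref{eq:ex} is spectrally controllable but some state in $\mathcal D(\mathcal A)$ is not null controllable at any time.
\end{theorem}

\begin{proof}
Write $\tilde\phi(\lambda)=\int\e^{\lambda\theta}\phi(\theta)\dd\theta$ and $\Lambda=\{\lambda:\lambda=\e^{-\lambda}\}$. The set $\Lambda$ is discrete. It is infinite, since otherwise Hadamard's theorem would make $\lambda-\e^{-\lambda}$ a polynomial times a single exponential. On $\Lambda$ we have $\Re\lambda=-\log|\lambda|$. Hence $|\e^{-\lambda\theta}|=|\lambda|^\theta$ there, and $|\Im\lambda|\to\infty$ as $\lambda\to\infty$ in $\Lambda$. We shall find $\phi$ such that
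\begin{equation}\label{eq:near}
\tilde\phi(\lambda)\ne1\ \text{ for all }\lambda\in\Lambda,\qquad
|\tilde\phi(\lambda)-1|<\e^{-|\lambda|^2}\ \text{ for infinitely many }\lambda\in\Lambda .
\end{equation}

\emph{Step 1. Property \eqref{eq:near} suffices.} We have
\[
(\Delta(\lambda);\ b)=\begin{pmatrix}\lambda-\lambda\tilde\phi(\lambda)&\lambda\tilde\phi(\lambda)-\e^{-\lambda}&0\\0&\lambda&1\end{pmatrix}.
\]
The rank drops only if the first row vanishes, that is, only if $\lambda\in\Lambda$ and $\tilde\phi(\lambda)=1$. So \eqref{eq:spec} holds.

If $x_0$ is null controllable at time $T$, then Remark~\ref{rem:entire} and the first row of \eqref{eq:lap} give
\[
f_1(\lambda)=\lambda\bigl(1-\tilde\phi(\lambda)\bigr)\bigl(\hat z_1(\lambda)-\hat z_2(\lambda)\bigr),\qquad\lambda\in\Lambda .
\]
Hence
\begin{equation}\label{eq:small}
|f_1(\lambda)|\le C|\lambda|\,\e^{T|\lambda|-|\lambda|^2}\quad\text{for infinitely many }\lambda\in\Lambda .
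\end{equation}
This already fails for $y=(1,0)^{\mathsf T}$, $z_0=0$, where $f_1=1$. For a state in $\mathcal D(\mathcal A)$ take $y=0$ and $z_0=(0,p)^{\mathsf T}$, where $p(\theta)=\max\{0,\min\{\theta+1,-h-\theta\}\}$. Then $\psi_\lambda=0$ on $[-h,0]$, so $f=A_1\psi_\lambda(-1)$ and
\[
f_1(\lambda)=\int_{-1}^{-h}\e^{-\lambda(1+s)}p(s)\dd s=\lambda^{-2}\bigl(1-\e^{-\lambda(1-h)/2}\bigr)^2 .
\]
Thus $|f_1(\lambda)|\sim|\lambda|^{-1-h}$ along $\Lambda$, and \eqref{eq:small} fails for every $T$.

\medskip
\emph{Step 2. Existence of $\phi$.} Let $X$ be the closure of the real functions in $C_c^\infty(-h,0)$ in the H\"older space $C^\sigma(\mathbb R)$. For each $\lambda\in\Lambda$ the set $\{\phi\in X:\tilde\phi(\lambda)\ne1\}$ is open. It is also dense, as one sees by multiplying $\phi$ by numbers close to $1$. The sets
\[
U_k=\bigl\{\phi\in X:\ |\tilde\phi(\lambda)-1|<\e^{-|\lambda|^2}\text{ for some }\lambda\in\Lambda\text{ with }|\lambda|>k\bigr\},\qquad k\in\mathbb N,
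\]
are open too. By Baire's theorem it remains to show that each $U_k$ is dense.

Fix a real $\phi_0\in C_c^\infty(-h,0)$, a number $\tau\in(\sigma,h)$, and a real $\zeta\in C_c^\infty(-h,-\tau)$ with $\int\zeta=1$. Let $\lambda\to\infty$ in $\Lambda$. Integration by parts gives $\tilde\phi_0(\lambda)=O(|\lambda|^{h-1})$. For $\kappa\in\mathbb C$ put
\[
\phi_1(\theta)=2\zeta(\theta)\Re\bigl(\kappa\e^{-\lambda\theta}\bigr).
\]
Then $\tilde\phi_1(\lambda)=\kappa+\beta\bar\kappa$, where $\beta=\int\zeta(\theta)\e^{2i\theta\Im\lambda}\dd\theta\to0$. Once $|\beta|\le\frac12$, the real-linear map $\kappa\mapsto\kappa+\beta\bar\kappa$ has an inverse of norm at most $2$. So we can choose $\kappa=O(1)$ with $\tilde\phi_0(\lambda)+\tilde\phi_1(\lambda)=1$, and then $\phi_0+\phi_1\in U_k$ for large $|\lambda|$. On the support of $\zeta$ we have $|\e^{-\lambda\theta}|\le|\lambda|^{-\tau}$. Therefore $\|\phi_1\|_\infty=O(|\lambda|^{-\tau})$ and $\|\phi_1'\|_\infty=O(|\lambda|^{1-\tau})$, whence $\|\phi_1\|_{C^\sigma}=O(|\lambda|^{\sigma-\tau})\to0$. Thus $\phi_0\in\overline{U}_k$, and $U_k$ is dense.
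\end{proof}

\begin{corollary}
There is a system \eqref{eq:sys} with $n=2$ and continuous kernels, satisfying \eqref{eq:supp} and \eqref{eq:rank}, that is completely stabilizable but not exactly null controllable. Hence Theorem~2 and Corollary~3 of \cite{BRS19}, and the conjecture of \cite{RSB17}, fail for general square integrable kernels.
\end{corollary}

\begin{remark}\label{rem:gap}
Step~2 of the proof in \cite{BRS19} places the eigenvalues near the roots of equations $\lambda=a_j\e^{-\lambda}$, by analogy with the neutral case \cite{RSR05}. Such a perturbation argument needs $R$ to be small compared with $w$ near these roots. In the neutral case the roots lie in a vertical strip, where the smallness follows from the Riemann--Lebesgue lemma. Here their real parts tend to $-\infty$, and square integrability of $A_2$ is not enough: in the example $\|R\|/w$ does not tend to zero along $\Lambda$. Condition \eqref{eq:dom} supplies this estimate.
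\end{remark}

\begin{thebibliography}{99}

\bibitem{BRS19}
Barkhayev, P., Rabah, R., Sklyar, G.: Conditions of exact null controllability and the problem of complete stabilizability for time-delay systems. arXiv:1912.00878 (2019)

\bibitem{BHS83}
Burns, J.A., Herdman, T.L., Stech, H.W.: Linear functional differential equations as semigroups on product spaces. SIAM J. Math. Anal. \textbf{14}(1), 98--116 (1983)

\bibitem{Col84}
Colonius, F.: On approximate and exact null controllability of delay systems. Systems Control Lett. \textbf{5}(3), 209--211 (1984)

\bibitem{Del80}
Delfour, M.C.: The largest class of hereditary systems defining a $C_0$ semigroup on the product space. Canad. J. Math. \textbf{32}(4), 969--978 (1980)

\bibitem{FM98}
Fliess, M., Mounier, H.: Controllability and observability of linear delay systems: an algebraic approach. ESAIM Control Optim. Calc. Var. \textbf{3}, 301--314 (1998)

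\bibitem{GVZ01}
Gluesing-Luerssen, H., Vettori, P., Zampieri, S.: The algebraic structure of delay-differential systems: a behavioral perspective. Kybernetika \textbf{37}(4), 397--426 (2001)

\bibitem{Hor67}
H\"ormander, L.: Generators for some rings of analytic functions. Bull. Amer. Math. Soc. \textbf{73}, 943--949 (1967)

\bibitem{JL76}
Jacobs, M.Q., Langenhop, C.E.: Criteria for function space controllability of linear neutral systems. SIAM J. Control Optim. \textbf{14}(6), 1009--1048 (1976)

\bibitem{OP88}
Olbrot, A.W., Pandolfi, L.: Null controllability of a class of functional differential systems. Internat. J. Control \textbf{47}(1), 193--208 (1988)

\bibitem{Oli26}
Olive, G.: Compactness-uniqueness method for null controllability. arXiv:2611.14790 (2026)

\bibitem{Paz83}
Pazy, A.: Semigroups of Linear Operators and Applications to Partial Differential Equations. Springer, New York (1983)

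\bibitem{RSB17}
Rabah, R., Sklyar, G., Barkhayev, P.: Exact null controllability, complete stabilizability and continuous final observability of neutral type systems. Int. J. Appl. Math. Comput. Sci. \textbf{27}(3), 489--499 (2017); arXiv:1607.01155

\bibitem{RSR05}
Rabah, R., Sklyar, G.M., Rezounenko, A.V.: Stability analysis of neutral type systems in Hilbert space. J. Differential Equations \textbf{214}(2), 391--428 (2005)

\bibitem{RW97}
Rocha, P., Willems, J.C.: Behavioral controllability of delay-differential systems. SIAM J. Control Optim. \textbf{35}(1), 254--264 (1997)

\bibitem{Ros56}
Rosenblum, M.: On the operator equation $BX-XA=Q$. Duke Math. J. \textbf{23}, 263--269 (1956)

\bibitem{Ros70}
Rosenbrock, H.H.: State-Space and Multivariable Theory. Nelson, London (1970)

\end{thebibliography}

\end{document}
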